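\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}

\begin{document}

\title{A Short Proof of the Recovery Threshold Bound for Coded
Multi-Party Computation with Adversarial Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure multi-party computation in which honest sources hand
private matrices to $N$ workers, who evaluate a polynomial of these
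matrices for a master. Each worker's share of a matrix is $m$ times
smaller than the matrix. The workers have private links and a broadcast
channel, and $t$ of them may be malicious. Hoseini Najarkolaei,
Maddah-Ali and Aref proved that $3t+2m-1$ workers suffice for perfect
correctness and privacy, when $m$ divides the matrix dimension and the
field has more than $N$ elements. We give a short, self-contained proof
under the same assumptions. It needs no verifiable secret sharing,
bivariate polynomials or degree reduction, and its privacy analysis is
a single one-time-pad argument. The proof works already with $3t+m$
workers, which we show to be optimal for a master that does not know
who is malicious. Our scheme optimizes the number of workers only: its
communication is exponential in $t$.
\end{abstract}

\begin{IEEEkeywords}
multi-party computation, recovery threshold, polynomial sharing,
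replicated secret sharing, malicious workers.
\end{IEEEkeywords}

\section{Introduction}

Data that is too large for one machine is often processed on servers
that its owners cannot trust. Secure multi-party computation (MPC) lets
such servers work on the data without seeing it. Information-theoretic
security is possible when fewer than a third of the servers are
malicious~\cite{bgw,ccd}. A complete analysis of the protocol
of~\cite{bgw} is given in~\cite{al}. Maurer~\cite{maurer} found a much
simpler protocol, at a cost exponential in the number of malicious
servers.

In these protocols a share is at least as large as the secret. Coded
computing~\cite{polycodes,lagrange} instead gives each worker a small
coded piece of the data. In~\cite{nodehi}, this idea is used to evaluate
any polynomial of private matrices from shares of relative size
$\frac1m$, provided the workers follow the protocol. See~\cite{kim} for
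recent work on small shares, also in the semi-honest case. Hoseini
Najarkolaei, Maddah-Ali and Aref~\cite{hma} allow $t$ malicious workers
and prove that $3t+2m-1$ workers are enough. Their proof extends the
machinery of~\cite{bgw,al}. It uses bivariate verifiable secret sharing
(VSS), distributed parity checks, verified subsharing, joint evaluation
of disputed shares and degree reduction, together with procedures for
reversing and transposing shares.

This paper proves their theorem without that machinery. Call any set of
$N-t$ workers a \emph{committee}. Some committee is entirely honest, and
any two committees have an honest member in common. We let the workers
send one another just one kind of private message: a random key for a
committee. A key carries no data, so a disputed key can be replaced by
zero. Everything that depends on the data is masked by keys and then
broadcast, so that all workers see the same thing. The resulting scheme
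runs with $3t+m$ workers, for the same fields and matrix sizes as
in~\cite{hma}. Like Maurer's protocol, and unlike the scheme
of~\cite{hma}, it has a cost exponential in $t$.

The closest earlier work is~\cite{maurer}. From it we take the use of
replicated sharing~\cite{isn}, the pairwise comparison of copies, and
the idea of expanding a product into cross terms and opening the factors
of a disputed term. The shortest route to the theorem that we know from
published tools is to run that protocol on a circuit which first decodes
the workers' shares and then evaluates the polynomial. That route also
reaches $3t+m$ workers. However, every worker must deal its input shares
by VSS, and a Reed--Solomon decoder must be run on secret data. Moreover,
every holder of a cross term must deal it by VSS, after which the
differences between these sharings are reconstructed and tested. Here no
worker deals a secret, decoding is done on public data, and a cross term
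is checked by comparing broadcasts of one field element.

The other ingredients are also known. The sources use ramp
sharing~\cite{bm} in the form of~\cite{hma}. The local conversion from
replicated to polynomial shares is due to Cramer, Damg{\aa}rd and
Ishai~\cite{cdi}; see~\cite{bbghin} for packed versions. Changing the
form of a sharing by opening a masked value is standard~\cite{dn}. Cross
terms are masked with common pseudorandom keys in the four-party protocol
of~\cite{dek}. Our converse adapts the lower bound for one-round secure
message transmission~\cite{ffgv}.

Sections~\ref{sec:setting} and~\ref{sec:main} give the model and the
results. Section~\ref{sec:sharing} defines two forms of sharing, and
Section~\ref{sec:prelim} explains how keys are drawn.
Sections~\ref{sec:mult}--\ref{sec:poly} build the scheme and show that it
is correct. Section~\ref{sec:privacy} shows that it is private.
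Section~\ref{sec:converse} contains the converse, which is not needed for
the theorem of~\cite{hma}.

\section{Problem Setting}
\label{sec:setting}

We use the model of~\cite{hma}. Let $t,m,k$ be positive integers with
$m\mid k$, let $\F$ be a finite field, and write $[N]=\{1,\dots,N\}$.
Source $\gamma\in[\Gamma]$ holds $\Xb^{[\gamma]}\in\F^{k\times k}$. These
matrices are independent and uniform, and $\Xc$ denotes the tuple of all
of them. The master wants a matrix $\Yb=\Gb(\Xc)\in\F^{k\times k}$ whose
entries are given polynomials in the entries of the inputs. This covers
all expressions built from matrix sums, products and transposes. A scheme
has three steps, in which each node may use its own independent coins.

\begin{enumerate}
\item \textbf{Sharing}: Each source privately sends each of the $N$
workers a randomized function of its matrix, consisting of $k^2/m$
elements of $\F$.
\item \textbf{Computation and Communication}: The workers interact in
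synchronous rounds, over private pairwise links and an authenticated
broadcast channel.
\item \textbf{Reconstruction}: Worker $n$ privately sends one message
$\Yb_n$ to the master.
\end{enumerate}

The sources are honest. A fixed but unknown set $\Sc$ of at most $t$
workers is malicious. These workers have unlimited computing power, pool
what they see, and may send anything. A missing or malformed value is
read as $0$. Their \emph{view} $\Vc_\Sc$ consists of their coins, their
shares, all messages sent to them and all broadcasts. For every $\Sc$ and
every strategy of its members, we require the following.

\begin{itemize}
\item \textbf{Correctness}: The master always recovers $\Yb$ from
$\Yb_1,\dots,\Yb_N$, by a rule that depends neither on $\Sc$ nor on the
strategy. In particular, $H(\Yb\mid\Yb_1,\dots,\Yb_N)=0$.
\item \textbf{Privacy for the workers}: $I(\Xc;\Vc_\Sc)=0$.
\item \textbf{Privacy for the master}:
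$I(\Xc;\Yb_1,\dots,\Yb_N\mid\Yb)=0$.
\end{itemize}

\begin{definition}
The \emph{recovery threshold} $N^*_{t,\frac1m}$ is the least $N$ for
which every $\Gb$ has a scheme meeting these three requirements.
\end{definition}

\section{Main Result}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $m\mid k$, $N\ge 3t+m$ and $|\F|>N$. Then $N$ workers can compute any
polynomial function $\Gb$ with correctness, privacy for the workers and
privacy for the master. In particular, if $m\mid k$ and $|\F|>3t+m$, then
\[
N^*_{t,\frac1m}\le 3t+m\le 3t+2m-1 .
\]
\end{theorem}

The proof occupies Sections~\ref{sec:sharing}--\ref{sec:privacy}.

\begin{theorem}
\label{thm:converse}
Over any finite field, a scheme for $\Gb(\Xc)=\Xb^{[1]}$ that meets the
requirements of Section~\ref{sec:setting} has $N\ge 3t+m$. Hence
$N^*_{t,\frac1m}=3t+m$ when $m\mid k$ and $|\F|>3t+m$.
\end{theorem}

\begin{remark}
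Theorem~\ref{thm:main} contains \cite[Theorem~1]{hma}. The conditions
$m\mid k$ and $|\F|>N$ are in force there too: \cite[Definition~2]{hma}
cuts each matrix into $m$ equal groups of columns and assigns distinct
nonzero field elements to the workers.
\end{remark}

\begin{remark}
The recovery threshold does not measure running time or communication.
Our scheme handles $\binom Nt^2$ pairs of committees for each scalar
multiplication, so we do not propose it as a practical substitute for
the scheme of~\cite{hma}. It does keep the storage at $k^2/m$ elements
per matrix and worker, apart from a workspace that does not grow with $k$
(Remark~\ref{rem:storage}).
\end{remark}

\section{Polynomial Sharing and Committee Sharing}
\label{sec:sharing}

Assume the hypotheses of Theorem~\ref{thm:main}, and fix distinct nonzero
$\alpha_1,\dots,\alpha_N\in\F$. We may assume $|\Sc|=t$, since we can add
to $\Sc$ workers that happen to follow the protocol.

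\subsection{Polynomial Sharing}

Let $\Pc$ be the space of polynomials over $\F$ of degree less than
$m+t$. For $f\in\Pc$, let $\pi(f)\in\F^m$ list the coefficients of
$1,x,\dots,x^{m-1}$. We call a vector in $\F^m$ a \emph{block}.

\begin{definition}
A \emph{polynomial sharing} of a block $\ab$ is a polynomial $f\in\Pc$
with $\pi(f)=\ab$, such that each honest worker $n$ holds $f(\alpha_n)$.
\end{definition}

\begin{lemma}
\label{lem:poly}
(a) For every set $T$ of $t$ workers, the map
$f\mapsto\big(\pi(f),(f(\alpha_n))_{n\in T}\big)$ is a bijection from
$\Pc$ to $\F^m\times\F^t$.

(b) Any $f\in\Pc$ can be recovered from the list
$f(\alpha_1),\dots,f(\alpha_N)$ after up to $t$ entries are altered.
\end{lemma}

\begin{proof}
(a) The map is linear, between spaces of equal dimension. An element of
its kernel is $x^mh(x)$, where $h$ has degree less than $t$ and has $t$
roots. So $h=0$.

(b) Two candidates for $f$ agree at $N-2t\ge m+t$ points or more, so they
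are equal.
\end{proof}

\subsection{Committee Sharing}

A \emph{committee} is a set of $N-t$ workers. The letters $C$ and $D$
always range over all committees. The honest workers form a committee
$\Hc=[N]\setminus\Sc$, although they do not know which one it is. Since
$N-2t>t$, every committee has an honest majority, and every intersection
$C\cap D$ contains an honest worker.

\begin{definition}
A \emph{committee sharing} of $a\in\F$ is a family of \emph{summands}
$(a_C)$ with $\sum_C a_C=a$, such that each honest member of $C$ holds
$a_C$. Blocks are shared coordinate by coordinate.
\end{definition}

Two committee sharings are added summand by summand. A public constant is
shared by making it the summand of the lexicographically first committee
and setting the other summands to $0$. Neither operation needs
communication.

\section{Preliminaries: Drawing a Key}
\label{sec:prelim}

The following subroutine is the only use of the private links between
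workers.

\begin{algo}[Committee $C$ draws a key]
\label{alg:key}
\leavevmode
\begin{enumerate}
\item The first member of $C$ picks a fresh uniform element of $\F$ and
sends it to all members of $C$, itself included.
\item Each member forwards the value it received to all members. A member
that sees two different values broadcasts an alarm.
\item If some member of $C$ broadcast an alarm, the key is $0$. Otherwise
each member takes the value it received in Step~1 as the key.
\end{enumerate}
\end{algo}

\begin{lemma}
\label{lem:key}
All honest members of $C$ obtain the same key. If $C=\Hc$, the key is the
uniform element picked in Step~1, and nothing is broadcast or sent to
$\Sc$.
\end{lemma}

\begin{proof}
After an alarm, all honest members take $0$. Without an alarm, any two of
them have compared their values and found them equal. If $C=\Hc$, all
participants are honest, so there is no alarm.
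\end{proof}

\section{Multiplication in Presence of Adversaries}
\label{sec:mult}

\begin{algo}[Multiplying committee sharings $(a_C)$ of $a$ and $(b_C)$ of $b$]
\label{alg:mult}
For each ordered pair $(C,D)$ in turn, including those with $C=D$:
\begin{enumerate}
\item $C$ draws a key $u_{CD}$, and $D$ draws a key $v_{CD}$.
\item Each worker in $C\cap D$ broadcasts
\[
e_{CD}=a_Cb_D-u_{CD}-v_{CD}.
\]
If these broadcasts coincide, all workers adopt the common value.
\item Otherwise, the members of $C$ broadcast $(a_C,u_{CD})$ and the
members of $D$ broadcast $(b_D,v_{CD})$. All workers take the majority
answer of each committee and compute $e_{CD}$ from the two answers.
\end{enumerate}
The new summand of $C$ is $c_C=\sum_D(e_{CD}+u_{CD}+v_{DC})$.
\end{algo}

\begin{lemma}
\label{lem:mult}
The family $(c_C)$ is a committee sharing of $ab$.
\end{lemma}

\begin{proof}
A value adopted in Step~2 is correct because $C\cap D$ contains an honest
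worker. A value computed in Step~3 is correct because $C$ and $D$ have
honest majorities. The keys $u_{CD}$ and $v_{DC}$ are both drawn by $C$,
so each honest member of $C$ can compute $c_C$. Finally,
\[
\sum_C c_C=\sum_{C,D}(e_{CD}+u_{CD}+v_{CD})=\sum_{C,D}a_Cb_D=ab .
\qedhere
\]
\end{proof}

\section{Transforming Shares}
\label{sec:transform}

\subsection{Committee Sharing to Polynomial Sharing}

For a block $\ab$, let $L_C[\ab]$ be the element of $\Pc$ that has
$\pi(L_C[\ab])=\ab$ and vanishes at the $t$ points $\alpha_n$ with
$n\notin C$. It exists and is unique by Lemma~\ref{lem:poly}(a). Given a
committee sharing $(\ab_C)$ of $\ab$, put $f=\sum_C L_C[\ab_C]$. Then
\begin{equation}
\label{eq:pack}
\pi(f)=\ab,\qquad f(\alpha_n)=\sum_{C\ni n}L_C[\ab_C](\alpha_n).
\end{equation}
An honest worker $n$ knows every term of the last sum. The workers thus
obtain a polynomial sharing of $\ab$ without communication. We call this
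\emph{packing}.

\subsection{Polynomial Sharing to Committee Sharing}

\begin{algo}[Unpacking a polynomial sharing $f$ of a block $\ab$]
\label{alg:unpack}
\leavevmode
\begin{enumerate}
\item Each committee $C$ draws $m$ keys, which form a block $\rb_C$. The
workers pack $(\rb_C)$ into a polynomial sharing $\rho$ of
$\sum_C\rb_C$.
\item Let $g=f-\rho$. Each worker $n$ broadcasts $g(\alpha_n)$, and all
workers recover $g$ by Lemma~\ref{lem:poly}(b).
\item The workers add the public block $\pi(g)$ to the committee sharing
$(\rb_C)$.
\end{enumerate}
\end{algo}

Since $\pi(g)=\ab-\sum_C\rb_C$, the result is a committee sharing of
$\ab$.

\section{Computing an Arbitrary Polynomial}
\label{sec:poly}

Regard each $k\times k$ matrix as $k^2/m$ blocks. Fix a sequence of
scalar additions and multiplications that produces the entries of $\Yb$
from constants and the entries of the inputs.

\textbf{1- Sharing phase:} For each block $\ab$ of its matrix, a source
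picks $f\in\Pc$ independently and uniformly subject to $\pi(f)=\ab$, and
sends $f(\alpha_n)$ to worker $n$. Each worker receives $k^2/m$ elements
from each source, as required.

\textbf{2- Computation phase:} The workers unpack the input blocks. They
carry out the additions locally and the multiplications by
Algorithm~\ref{alg:mult}. Then they pack the blocks of $\Yb$.

\textbf{3- Reconstruction phase:} For each resulting polynomial $f$,
worker $n$ sends $f(\alpha_n)$ to the master. The master recovers $f$ by
Lemma~\ref{lem:poly}(b) and outputs $\pi(f)$.

By Sections~\ref{sec:sharing}--\ref{sec:transform}, each operation yields
a sharing of the intended value, whatever the malicious workers do. So
the master outputs $\Yb$, and the scheme is correct.

\begin{remark}
\label{rem:storage}
This argument and the next section apply to any fixed sequence of
additions, multiplications, packings and unpackings. So no matrix ever
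has to be unpacked in full. The workers can compute a matrix sum, product
or transpose, or any other polynomial map, one block at a time and one
monomial at a time. They unpack a block afresh whenever they need one of
its entries, and pack each block of the result once it is complete. Then
only $O(m)$ scalars are committee-shared at any moment. Each worker
stores $k^2/m$ elements for each input, intermediate or output matrix,
plus a number of elements that depends only on $N$, $t$ and $m$.
\end{remark}

\section{Proof of Privacy for the Proposed Scheme}
\label{sec:privacy}

\subsection{Overview of Privacy}

Fix $\Sc$ and its strategy. We show that one list $U$ is independent of
the inputs and determines the whole view $\Vc_\Sc$. The list consists of:
\begin{enumerate}
\item[(i)] the coins of the malicious workers, and the coins that honest
workers use to draw keys for committees other than $\Hc$;
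\item[(ii)] the shares that the sources send to $\Sc$;
\item[(iii)] in order of execution, the block $\ab-\rb_\Hc$ of every
unpacking, and the elements $e_{CD}$ with $\Hc\in\{C,D\}$ of every
multiplication.
\end{enumerate}

\subsection{Proof of Privacy for the Workers}

\begin{lemma}
\label{lem:indep}
$U$ is independent of $\Xc$.
\end{lemma}

\begin{proof}
Part (i) is independent of $\Xc$ and of the sources' coins. Given $\Xc$
and (i), part (ii) is uniform by Lemma~\ref{lem:poly}(a). Each entry of
(iii) has the form $w-r$, where $r$ is a key, or block of keys, that
$\Hc$ draws for this entry. (If $C=D=\Hc$, take $r=u_{CD}$.) By
Lemma~\ref{lem:key}, $r$ is fresh and uniform, and $\Sc$ sees nothing of
its drawing. It is not used until $w$ and all earlier entries are fixed.
So $r$ is independent of the triple formed by $\Xc$, $w$ and the earlier
entries of $U$. Hence $w-r$ is uniform given $\Xc$ and the earlier
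entries.
\end{proof}

\begin{lemma}
\label{lem:view}
The following are functions of $U$: the view $\Vc_\Sc$; all keys and
summands of committees other than $\Hc$; and the values $f(\alpha_n)$,
$n\in\Sc$, of every polynomial sharing $f$ in the scheme.
\end{lemma}

\begin{proof}
Call a quantity \emph{known} if it is a function of $U$. We use induction
along the execution. After the sharing phase, the claim holds by (i) and
(ii). Whatever a malicious worker sends is a function of the view so far,
and is therefore known. It remains to check what the honest workers do in
each operation.

\emph{Drawing a key.} If $C=\Hc$, the view does not change. If $C\ne\Hc$,
the honest members' messages and key depend only on (i) and on messages
from $\Sc$.

\emph{Addition and constants.} The new summand of $C$ depends only on
earlier summands of $C$ and on public values.

\emph{Multiplication.} If $\Hc\in\{C,D\}$, every worker in $C\cap D$ is
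honest. They all broadcast $e_{CD}$, which is listed in (iii), and Step~3
is skipped. If $\Hc\notin\{C,D\}$, then $a_C$, $b_D$, $u_{CD}$ and
$v_{CD}$ are known, and so are $e_{CD}$ and all honest broadcasts in
Steps~2 and~3. It follows that $c_C$ is known for $C\ne\Hc$.

\emph{Packing.} For $n\in\Sc$, the sum in \eqref{eq:pack} has no term
with $C=\Hc$, so it is known.

\emph{Unpacking.} The values $g(\alpha_n)=f(\alpha_n)-\rho(\alpha_n)$,
$n\in\Sc$, are known. By (iii), so is
\[
\pi(g)=(\ab-\rb_\Hc)-\sum_{C\ne\Hc}\rb_C .
\]
By Lemma~\ref{lem:poly}(a), $g$ is known. This gives all honest
broadcasts in Step~2, and the new summands for $C\ne\Hc$.
\end{proof}

The two lemmas give $I(\Xc;\Vc_\Sc)\le I(\Xc;U)=0$.

\subsection{Proof of Privacy for the Master}

Let $f$ be a polynomial of the reconstruction phase. Then $\pi(f)$ is a
block of $\Yb$, and the values $f(\alpha_n)$, $n\in\Sc$, are functions of
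$U$. By Lemma~\ref{lem:poly}(a), $f$ is a function of $(U,\Yb)$. So the
honest workers' messages to the master are functions of $(U,\Yb)$. The
malicious workers' messages are functions of $\Vc_\Sc$, and hence of $U$.
Since $\Yb$ is a function of $\Xc$,
\[
I(\Xc;\Yb_1,\dots,\Yb_N\mid\Yb)\le I(\Xc;U\mid\Yb)
\le I(\Xc,\Yb;U)=I(\Xc;U)=0 .
\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of the Converse}
\label{sec:converse}

Consider a scheme for $\Yb=\Xb^{[1]}$, and let $W_n$ be the share that
source~1 sends to worker $n$. Partition the workers into sets $A$, $B$,
$T$ of size at most $t$ each, and a set $R$ of size $\max(N-3t,0)$.

We claim that $W_{T\cup R}$ determines $\Xb^{[1]}$. If not, two different
values of $\Xb^{[1]}$ have possible share vectors $w$ and $w'$ that agree
on $T\cup R$. Fix the other sources' shares and the workers' coins, and
compare two executions. In the first, source~1 sends $w$, and $A$ is
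malicious and runs the protocol on $w'_A$. In the second, source~1 sends
$w'$, and $B$ is malicious and runs the protocol on $w_B$. In both, the
protocol is run on $(w'_A,w_B,w_{T\cup R})$, so the master receives the
same messages. Yet it must output different matrices. This contradiction
proves the claim.

Privacy for the workers in $T$, followed by the claim, gives
\[
H(\Xb^{[1]})=H(\Xb^{[1]}\mid W_T)\le H(W_R)
\le |R|\,\frac{k^2}{m}\log|\F|=\frac{|R|}{m}\,H(\Xb^{[1]}).
\]
Hence $|R|\ge m$, that is, $N\ge 3t+m$. Together with
Theorem~\ref{thm:main}, this proves Theorem~\ref{thm:converse}.

\end{document}
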